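# Sharp Horizon Dependence of Instance-Dependent Regret in Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based reinforcement learning over $K$ episodes of length $H$, with total reward at most one. We prove a regret bound for general model classes that implies the bound of Huang, Zhong, Wang and Yang (2023). It replaces their log-covering number by a local entropy, and their maximum over high-order variances by the total variance $\mathcal Q_0$ of the optimal value function. For $d$-dimensional linear mixture MDPs with $d\ge\log\log(KH)$, it gives regret $O(d\sqrt{\mathcal Q_0\log(KH)}+d^2\log(KH))$ at constant confidence. We show that for long horizons both terms are optimal *up to absolute constants*. When the initial state is fixed, a variant of the algorithm removes $H$ from the leading term entirely. An additive $d^2\log H$ remains necessary, even when $\mathcal Q_0$ is nearly zero.

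## 1 Introduction

Jiang and Agarwal (2018) asked whether a long planning horizon makes reinforcement learning (RL) harder once the total reward is normalized. For tabular Markov decision processes (MDPs), regret bounds with no dependence on $H$ are now known. With function approximation, "horizon-free" has so far meant polylogarithmic in $H$.

For general model classes, Huang et al. (2023) proved the instance-dependent bound
$$\tilde O\Big(\sqrt{\dim_{\mathcal F}\log\mathcal N_{\mathcal F}\cdot\mathcal Q^*}+\dim_{\mathcal F}\log\mathcal N_{\mathcal F}\Big).\tag{1}$$
Here $\dim_{\mathcal F}$ is the generalized Eluder dimension, $\mathcal N_{\mathcal F}$ is a covering number, and $\mathcal Q^*$ measures the randomness of the instance. For linear mixture MDPs, each of $\dim_{\mathcal F}$ and $\log\mathcal N_{\mathcal F}$ contributes $d\log(KH)$, before any factor hidden by $\tilde O$. The known lower bound $\Omega(d\sqrt K)$ explains neither logarithm, and it does not explain the additive term. This leaves the following question.

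> *How much must a learner with function approximation pay for the horizon?*

We answer it with an algorithm, UCRL-TM, and two lower bounds.

- **General function approximation.** Theorem 4.1 implies (1) with no hidden logarithms. It replaces $\mathcal Q^*$ by $\mathcal Q_0$, and allows a local entropy in place of $\log\mathcal N_{\mathcal F}$.
- **The optimal rate for linear mixtures.** The complexity factor falls from $d^2\log^2(KH)$ to $d^2\log(KH)$ (Corollary 4.3). No further reduction is possible in either term (Theorem 4.5).
- **A leading term independent of $H$.** For linear mixtures with a fixed initial state, regret $d\sqrt{\mathcal Q_0}+d^2\log H$ is attainable up to powers of $\log K$ (Theorem 4.4). Thus $\log H$ is a multiplicative cost for arbitrary initial states and an additive cost for a fixed one.

These results are statistical. We do not retain the regression-oracle implementation of Huang et al.

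**Road Map.** Section 2 discusses earlier work and Section 3 gives the setting. Section 4 presents the algorithm and the bounds, and Section 5 concludes. Full proofs are in the appendices.

**Notations.** We write $T=KH\ge3$ and $\ell=\log(1/\delta)$, where $\delta\in(0,1/6)$. The letters $C,c$ in bounds denote absolute constants. Steps $t=(k,h)$ are ordered chronologically, with $x_t=(s^k_h,a^k_h)$ and $s'_t=s^k_{h+1}$. The triangular discrimination is $\Delta(p,q)=\sum_s(p(s)-q(s))^2/(p(s)+q(s))$. For kernels, $\Delta_x(P,P')=\Delta(P(\cdot|x),P'(\cdot|x))$.

## 2 Related Work

**Horizon-Free Regret in RL.** Li et al. (2021) and Z. Zhang et al. (2022) removed all dependence on $H$ for tabular MDPs. Zhou et al. (2026) reached $\tilde O(\sqrt{SAK}+S^8A^3)$ with no $\log H$, and Chen (2026) showed that $O(\sqrt{SAK})$ itself is unattainable. For linear mixtures, Zhou and Gu (2022) proved $\tilde O(d\sqrt K+d^2)$, with powers of $\log H$ hidden, and a lower bound $\Omega(d\sqrt K)$. Theorem 4.5 shows that the $H$-independent tabular results have no linear mixture analogue.

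**Instance-Dependent Regret in RL.** Zhao et al. (2023) obtained $\tilde O(d\sqrt{\mathrm{Var}^*_K}+d^2)$ for linear mixtures, where $\mathrm{Var}^*_K$ is a total variance along the trajectories. For linear bandits their additive term is only $\tilde O(d)$. We show that this gap between $d$ and $d^2$ is real. For linear contextual bandits, the worst-case rate $d\sqrt{K\log K}$ is known from Li et al. (2019) and T. Zhang (2022).

**RL with General Function Approximation.** Huang et al. (2023) build on value-targeted regression (Ayoub et al., 2020) and the dimension of Agarwal et al. (2023). The closest later work is Z. Wang et al. (2024). They show that optimistic maximum likelihood achieves a second-order bound without estimating variances. Their bound assumes a fixed initial state, uses a different Eluder dimension, and has two explicit factors of $\log(KH)$ under the square root. We follow them in controlling value errors through $\Delta$. Other borrowed tools are credited where they are used.

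## 3 Preliminaries

**MDPs with General Function Approximation.** The state space $\mathcal S$ is countable. The time-homogeneous kernel $P^*$ belongs to a known class $\mathcal P$. The rewards $r_h\ge0$ are known, and their sum from any step and state onward is at most one. The initial states $s_1^k$ are arbitrary. We assume measurability throughout, and that maxima over actions and policies are attained.

Write $[PV](x)=\sum_sP(s|x)V(s)$, and let $[\mathbb VV](x)$ be the variance of $V$ under $P^*(\cdot|x)$. With the usual value functions $V^\pi_h$ and $V^*_h$, define
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi^k})(s_1^k),\qquad \mathcal Q_0=\sum_{k,h}[\mathbb VV^*_{h+1}](x_{k,h}).$$
The quantity in (1) is
$$\mathcal Q^*=\min\Big\{\max_{0\le i\le\lceil\log_2 3T\rceil}\sum_{k,h}\big[\mathbb V(V^*_{h+1})^{2^i}\big](x_{k,h}),\ \sum_kV_1^*(s_1^k)\Big\}.$$
Let $\mathcal F=\{f_P:P\in\mathcal P\}$, where $f_P(x,V)=[PV](x)$ for $V:\mathcal S\to[0,1]$. Note that $\|f_P-f_{P'}\|_\infty$ is the supremum over $x$ of the total variation distance. Let $\mathcal N_{\mathcal F}\ge2$ be the size of an $\epsilon$-net of $\mathcal F$ in this norm.

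**Generalized Eluder Dimension.**

**Definition 3.1** (Agarwal et al., 2023; Huang et al., 2023). Fix $\lambda>0$. For inputs $z_t$ and numbers $\sigma_t>0$, put
$$D_t^2=\sup_{f,f'\in\mathcal F}\frac{(f-f')^2(z_t)}{\sum_{i<t}(f-f')^2(z_i)/\sigma_i^2+\lambda}.$$
Then $\dim_{\mathcal F}(\sigma,T)$ is the supremum of $\sum_{t\le T}\min\{1,D_t^2/\sigma_t^2\}$ over sequences with all $\sigma_t\ge\sigma$.

**Local Entropy.** Let $\Theta$ be a compact metric space with a probability measure $\nu$ of full support. Let $\{P_\theta\}_{\theta\in\Theta}$ be kernels whose entries are continuous in $\theta$. For continuous $L>0$ on $\Theta$, put $\Psi(L)=\log(\max L/\int L\,d\nu)\ge0$.

**Definition 3.2.** Let $0<\kappa\le\Gamma$. These data form an *$(\epsilon,\kappa,\Gamma)$-reference family* if two conditions hold.

1. Each $P\in\mathcal P$ has some $\theta$ with $\|f_P-f_{P_\theta}\|_\infty\le\epsilon$.
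2. Each $L(\theta)=\prod_{i=1}^n(P_\theta(s_i|x_i)+c_i)^{w_i}$ with $n\le T$, $c_i>0$ and $w_i\in(0,1]$ satisfies
$$\Psi(L)\le\Gamma,\qquad \Psi(L)-\Psi(\sqrt L)\le\kappa.$$

We call $\kappa$ the *local entropy*. The uniform measure on an $\epsilon$-net always qualifies with $\kappa=\Gamma=\log\mathcal N_{\mathcal F}$, so the definition adds no assumption.

**Linear Mixture MDPs.** Here $P_\theta(s|x)=\langle\phi(s|x),\theta\rangle$ with $\theta\in\mathbb R^d$, and $\|\sum_s\phi(s|x)V(s)\|_2\le1$ for all $V:\mathcal S\to[0,1]$. We identify $\mathcal P$ with the compact convex set $\Theta$ of parameters of norm at most $B$ that define a kernel. The uniform measure on a convex set is taken within its affine hull.

**Proposition 3.3.** For linear mixture MDPs, the uniform measure on $\Theta$ gives a reference family with $\epsilon=0$, $\kappa=d$ and $\Gamma=d(1+\log(T+1))$. For $\lambda=d$, we have $\dim_{\mathcal F}(\sigma,T)\le2d\log(1+T/\sigma^2)$.

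*Proof.* See Appendix A. ∎

## 4 Main Results

### 4.1 Algorithm Description

Given a confidence set $\mathcal C_k$, a policy $\pi$ and rewards $c_h\ge0$, define optimistic values by $\bar V^{\pi,c}_{k,H+1}=0$ and
$$\bar V^{\pi,c}_{k,h}(s)=\min\Big\{1,\ c_h(x)+\sup_{P\in\mathcal C_k}[P\bar V^{\pi,c}_{k,h+1}](x)\Big\},\qquad x=(s,\pi_h(s)).$$
The *width* of the set at $x$ is $u_k(x)=\sup_{P,P'\in\mathcal C_k}\Delta_x(P,P')$. Empty suprema are zero.

**Algorithm 1 (UCRL-TM).** Take a reference family and set
$$M=\lceil\Gamma/\kappa\rceil,\qquad\iota=\log(M/\delta)+12T\epsilon,\qquad\beta=64\kappa+32\iota+2.$$
Start with $L\equiv1$ and stage counter $m=0$. In episode $k$:

1. Let $\mathcal C_k$ consist of all $P\in\mathcal P$ such that, for every stage $m'$,
$$\sum_{t\text{ before episode }k,\ m_t=m'}\Delta(P(\cdot|x_t),\hat p_t)\le\beta.\tag{2}$$
2. Observe $s_1^k$ and choose $\pi^k$ to maximize $\bar V^{\pi,r}_{k,1}(s^k_1)$.
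3. Run $\pi^k$. At each step $t$:
   - *Predict.* Set $m_t=m$ and $\hat p_t=\int P_\theta(\cdot|x_t)L\,d\nu\big/\int L\,d\nu$.
   - *Update.* If $\hat p_t(s'_t)>0$, multiply $L(\theta)$ by $P_\theta(s'_t|x_t)+\hat p_t(s'_t)$.
   - *Temper.* While $\Psi(L)>(m+1)\kappa$, replace $L$ by $\sqrt L$ and $m$ by $m+1$.

**Tempered Mixture.** The update is the Soft-Bayes rule of Orseau et al. (2017). Building confidence sets around online predictions follows Abbasi-Yadkori et al. (2012). The new ingredient is the tempering schedule. Under adaptive sampling, the usual least-squares ellipsoid needs squared radius of order $d\log T$ (Lattimore, 2023). Tempering lets us impose about $\log T$ separate constraints, each of squared radius about $d$.

### 4.2 Computational Complexity

Step 2 is a backward recursion with one maximization over $\mathcal C_k$ per state-action pair. For linear mixtures this maximization is a convex program, and $L$ is log-concave. For a general class, Step 3 sums over a net. We make no claim of oracle efficiency.

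### 4.3 Regret Bound

**Theorem 4.1 (Regret).** For any $\lambda,\sigma_{\min}>0$, let
$$\mathfrak D=\big(\kappa+\lambda+\log(M/\delta)+T\epsilon\big)\Big(1+\dim_{\mathcal F}\big(2^{(1-M)/2}\sigma_{\min},T\big)\Big)+T\sigma_{\min}^2.$$
With probability at least $1-3\delta$, UCRL-TM satisfies
$$\mathrm{Regret}(K)\le C\big(\sqrt{\mathfrak D\,\mathcal Q_0}+\mathfrak D\big).$$
Moreover, $\mathcal Q_0\le8\mathcal Q^*+64\ell\le 8K+64\ell$ with probability at least $1-\delta$.

*Proof.* See Appendix C. ∎

**Corollary 4.2.** Take the parameters of Huang et al.: $\lambda=\log\mathcal N_{\mathcal F}$, $\sigma_{\min}^2=\sqrt{\dim_{\mathcal F}\log\mathcal N_{\mathcal F}}/T$ and $\epsilon=\sigma_{\min}^2\log\mathcal N_{\mathcal F}/T$, where $\dim_{\mathcal F}=\dim_{\mathcal F}(\sigma_{\min},T)$. With an $\epsilon$-net as the reference family, Theorem 4.1 holds with $\mathfrak D=(1+\dim_{\mathcal F})\log(\mathcal N_{\mathcal F}/\delta)$.

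*Proof.* Here $M=1$. If $\sigma_{\min}>1$, the bound exceeds $K$ and is trivial. Otherwise $T\epsilon\le\log\mathcal N_{\mathcal F}$ and $T\sigma_{\min}^2\le\dim_{\mathcal F}+\log\mathcal N_{\mathcal F}$. ∎

Thus Theorem 4.1 implies (1), and the gain over (1) can be polynomial. Suppose each episode has one random transition, leading with equal probability to optimal values $1$ and $1-K^{-1/2}$. Then $\mathcal Q_0=1/4$, while $\mathcal Q^*=\Omega(K)$. The variance measure of Z. Wang et al. is also small in this example. The next two results improve on both papers.

**Corollary 4.3 (Linear Mixture MDPs).** Let $\bar d=d+\log((\log T)/\delta)$. With probability at least $1-3\delta$, for any $B$,
$$\mathrm{Regret}(K)\le C\Big(\sqrt{d\bar d\,\mathcal Q_0\log T}+d\bar d\log T\Big).$$

*Proof.* Use Proposition 3.3 with $\lambda=d$ and $\sigma_{\min}^2=1/T$. Then $M\le2+\log(T+1)$ and $2^{M-1}\le2(T+1)$, so $\mathfrak D\le Cd\bar d\log T$. ∎

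**Theorem 4.4 (Fixed Initial State).** Consider a linear mixture MDP in which all episodes start from the same state, and let $\Lambda=\log(K/\delta)$. With probability at least $1-6\delta$, the variant of UCRL-TM in Appendix D satisfies
$$\mathrm{Regret}(K)\le C\Big(d\sqrt{\mathcal Q_0\Lambda^3}+d^2\Lambda^3+d(d+\Lambda)\log H\Big).$$

*Proof.* See Appendix D. ∎

**Theorem 4.5 (Lower Bounds).** Fix any algorithm. In each case below there is a finite, $d$-dimensional linear mixture MDP with $B\le C$ that has the stated properties.

(a) Let $d\ge2$ and $H\ge3$. Let $K_0$ be an integer with $d^2\le K_0\le K$ and $K_0H\ge\max\{d^4,e^{10}\}$. For some deterministic sequence of initial states, $\mathbb E\mathcal Q_0\le K_0/4$, and with probability at least $1/7$,
$$\mathrm{Regret}(K)\ge c\min\big\{K_0,\ d\sqrt{K_0\log(K_0H)}\big\}.$$

(b) Let $d\ge6$, $H\ge4$, $K\le d^2(\log H)/144$ and $\eta=1000/\sqrt H$. With a fixed initial state,
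$$\mathbb E\,\mathrm{Regret}(K)\ge(1-\eta)K,\qquad\mathbb E\mathcal Q_0\le\eta K.$$

*Proof.* See Appendix E. ∎

**Sharpness.** Suppose that $d\ge\log\log T$ and that (a) applies with $K_0=K$. Then the minimax regret at confidence $0.9$ is
$$\Theta\big(\min\{K,\ d\sqrt{K\log(KH)}\}\big).$$
For $H\ge K$, varying $K_0$ shows that the variance term in Corollary 4.3 is also optimal at smaller variances.

In (b), take $K$ as large as allowed. The regret is then of order $d^2\log H$, while $\mathbb E\mathcal Q_0=O(d^2H^{-1/2}\log H)$. So the additive term is optimal too: it cannot be absorbed into any term $\mathrm{poly}(d,\log T)\sqrt{\mathcal Q_0}$.

Finally, regret is nondecreasing in $K$. Hence (b) and the $\Omega(d\sqrt K)$ bound of Zhou and Gu show that Theorem 4.4, capped at $K$, is minimax optimal up to powers of $\Lambda$ when $K\ge3d^2$.

### 4.4 Proof Sketch

**Concentration of the Tempered Mixture.** Each square root halves the log-likelihood deficit of the true model and lowers $\Psi$ by at most $\kappa$. Errors therefore do not accumulate across stages.

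**Theorem 4.6.** However the actions are chosen, $m_t\le M-1$ for all $t$. With probability at least $1-\delta$, the kernel $P^*$ satisfies (2) for all episodes and stages.

*Proof.* See Appendix B. ∎

**From Widths to Regret.** At each step we choose a test function that witnesses the width. This lets the Eluder dimension of $\mathcal F$ bound the total width by $C\mathfrak D$ (Lemma C.2). A single quadratic potential then controls the variances (Lemma C.3). It takes the place of the recursion over high-order moments.

## 5 Conclusion

We strengthened the regret bound (1) for general model classes, and determined the horizon dependence for linear mixture MDPs. Two questions remain open. One is whether these rates can be reached with a regression oracle alone. The other is whether the $\log\log T$ in $\bar d$ is needed when $d$ is very small.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
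- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS.
- A. Agarwal, Y. Jin, T. Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang (2020). Model-based reinforcement learning with value-targeted regression. ICML.
- A. Blum, A. Kalai (1999). Universal portfolios with and without transaction costs. Machine Learning.
- L. Chen, M. Jafarnia-Jahromi, R. Jain, H. Luo (2021). Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. NeurIPS.
- Y. Chen (2026). Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737.
- R. Gill, B. Levit (1995). Applications of the van Trees inequality. Bernoulli.
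- J. Huang, H. Zhong, L. Wang, L. Yang (2023). Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. arXiv:2312.04464.
- N. Jiang, A. Agarwal (2018). Open problem: The dependence of sample complexity lower bounds on planning horizon. COLT.
- T. Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. COLT.
- Y. Li, Y. Wang, Y. Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. COLT.
- Y. Li, R. Wang, L. Yang (2021). Settling the horizon-dependence of sample complexity in reinforcement learning. FOCS.
- L. Orseau, T. Lattimore, S. Legg (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. ALT.
- K. Wang, O. Oertell, A. Agarwal, N. Kallus, W. Sun (2024). More benefits of being distributional: Second-order bounds for reinforcement learning. ICML.
- Z. Wang, D. Zhou, J. Lui, W. Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
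- T. Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci.
- Z. Zhang, X. Ji, S. Du (2022). Horizon-free reinforcement learning in polynomial time: The power of stationary policies. COLT.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning. arXiv:2302.10371.
- D. Zhou, Q. Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507.
- R. Zhou, Z. Zhang, M. Fazel, S. Du (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

## A Proofs for Linear Mixture MDPs

**Lemma A.1.** Consider a linear mixture class with a compact parameter set, and let $\lambda=d$. If $|(f-f')(z_t)|\le a_t$ for all $f,f'$ in the class, then
$$\sum_t\min\{1,D_t^2/\sigma_t^2\}\le2d\log\Big(1+\sum_ta_t^2/\sigma_t^2\Big).$$

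*Proof.* The differences $f-f'$ form a compact set spanning a space of dimension at most $d$. Choose from this set a basis $(g_i)$ of maximal absolute determinant (Awerbuch and Kleinberg, 2008), and pad it with zeros to length $d$. By Cramer's rule, every difference equals $\sum_ic_ig_i$ with $|c_i|\le1$, so $\|c\|^2\le\lambda$.

Put $y_t=(g_i(z_t)/\sigma_t)_i$ and $\Sigma_t=I+\sum_{i\le t}y_iy_i^\top$. By Cauchy–Schwarz, $D_t^2/\sigma_t^2\le y_t^\top\Sigma_{t-1}^{-1}y_t$. As in the elliptical potential lemma (Abbasi-Yadkori et al., 2011), the inequality $\min\{1,y\}\le2\log(1+y)$ bounds the sum by $2\log\det\Sigma\le2d\log(\operatorname{tr}\Sigma/d)$, where $\Sigma$ is the final matrix. Finally, $\|y_t\|^2\le da_t^2/\sigma_t^2$. ∎

*Proof of Proposition 3.3.* The dimension bound is Lemma A.1 with $a_t=1$.

For the entropy bounds, normalize $L$ so that $\max L=L(\theta_0)=1$. Since $L$ is log-concave, $\sqrt{L(\theta)}\le L((\theta+\theta_0)/2)$. A change of variables gives $\int\sqrt L\,d\nu\le2^d\int L\,d\nu$. Hence $\Psi(L)-\Psi(\sqrt L)\le d$.

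Next we use the shrinking argument of Blum and Kalai (1999). Let $\alpha=1/(T+1)$. The set $(1-\alpha)\theta_0+\alpha\Theta$ has measure at least $\alpha^d$, and on it $L\ge(1-\alpha)^T\ge1/e$. Thus $\Psi(L)\le1+d\log(T+1)$. ∎

## B Proof of Theorem 4.6

Stage $m\ge1$ begins only if $m\kappa<\Psi(L)\le\Gamma$. Hence $m\le M-1$.

Choose $\theta^*$ with $P_{\theta^*}$ within $\epsilon$ of $P^*$, so that $\Delta_x(P^*,P_{\theta^*})\le2\epsilon$ for all $x$. Put $\mu=L/\int L\,d\nu$ and
$$\zeta=\log\mu(\theta^*)=\Psi(L)+\log\frac{L(\theta^*)}{\max L}\le\Psi(L).$$
An update multiplies $1/\mu(\theta)$ by $2\hat p_t(s_t')/(P_\theta(s_t'|x_t)+\hat p_t(s'_t))$. If $\hat p_t(s_t')=0$, then $P_\theta(s'_t|x_t)=0$ for every $\theta$, by continuity and full support. In that case we read the factor as $1$. By Lemma F.1(c), the conditional mean of the factor is at most
$$\exp\Big(-\tfrac1{16}\Delta(P^*(\cdot|x_t),\hat p_t)+6\Delta_{x_t}(P^*,P_\theta)\Big).\tag{3}$$

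Let $\zeta_m$ be the value of $\zeta$ when stage $m$ begins. The stage $m_t$ is known before transition $t$, so (3) yields a nonnegative supermartingale for each stage. Apply Ville's inequality at level $\delta/M$ and take a union bound. With probability at least $1-\delta$, throughout every stage $m$,
$$\tfrac1{16}\sum_{t\text{ so far in stage }m}\Delta(P^*(\cdot|x_t),\hat p_t)\le\zeta-\zeta_m+\iota.\tag{4}$$

On this event we claim that $\zeta_m\ge(m-3)\kappa-\iota$. The claim holds for $\zeta_0=0$. When stage $m$ ends, $\Psi(L)>(m+1)\kappa$, and $\zeta\ge\zeta_m-\iota$ by (4). Taking the square root gives
$$\zeta_{m+1}=\Psi(\sqrt L)+\frac{\zeta-\Psi(L)}2\ge\frac{\Psi(L)+\zeta}2-\kappa\ge(m-2)\kappa-\iota,$$
which proves the claim.

Just before the last step of stage $m$, we have $\zeta\le\Psi(L)\le(m+1)\kappa$. By (4) and the claim, the earlier steps of the stage contribute at most $16(4\kappa+2\iota)$ to the sum in (2). The last step contributes at most $2$. The total is at most $\beta$. ∎

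## C Proof of Theorem 4.1

The lemmas in this appendix hold for any policies $\pi^k$ and any nested sets $\mathcal C_k\subseteq\mathcal P$ that are determined before episode $k$ and whose members satisfy (2). Let $\mathcal E$ be the event that $P^*\in\mathcal C_k$ for all $k$. Write $u_t=u_k(x_t)$ for $t=(k,h)$.

We truncate episodes, as do Zhou and Gu (2022) and Huang et al. (2023). Let $u:\mathcal S\times\mathcal A\to[0,2]$ be chosen before episode $k$. Call step $(k,h)$ *$u$-active* if $\sum_{h'<h}u(x_{k,h'})\le1$. The active steps form an initial segment of the episode. The sum of $u$ over them is at most $3$, and it exceeds $1$ if some step is inactive.

### C.1 Summation of Widths

**Lemma C.1.** Assume $\mathcal E$. Let $\mathcal J$ be a set of $u_k$-active steps with $u_t>0$, and let $w_t\ge1$ be nondecreasing. Suppose that, for all $t=(k,h)\in\mathcal J$ and $P\in\mathcal C_k$,
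$$\sum_{i\in\mathcal J\text{ before episode }k}w_i\Delta_{x_i}(P,P^*)\le bw_t.$$
Then there are inputs $z_t=(x_t,V_t)$, $t\in\mathcal J$, such that with $\sigma_t^2=u_t/w_t$,
$$u_t\le324(2b+2+\lambda)\min\{1,D_t^2/\sigma_t^2\}.\tag{5}$$
Here $D_t$ is computed along $\mathcal J$, for any model class containing $\mathcal C_k$. Moreover, for every kernel $P$, the function $g_P=f_P-f_{P^*}$ satisfies
$$g_P(z_t)^2\le\Delta_{x_t}(P,P^*)\big(u_t+\Delta_{x_t}(P,P^*)\big).\tag{6}$$

*Proof.* By Lemma F.1(a), some $P_t\in\mathcal C_k$ has $u_t/9\le\Delta_{x_t}(P_t,P^*)\le u_t$. Put $p=P_t(\cdot|x_t)$ and $q=P^*(\cdot|x_t)$. Let $W=(p-q)/(p+q)$, with $W=0$ where both vanish, and let $V_t=(1+W)/2$. Then
$$g_{P_t}(z_t)=\tfrac12\Delta(p,q)\ge u_t/18,\qquad4\operatorname{Var}_qV_t\le qW^2\le\Delta(p,q)\le u_t.$$
Lemma F.1(b) now gives (6).

Let $i<t$ be in $\mathcal J$. Since the sets are nested, $\Delta_{x_i}(P_t,P^*)\le u_i$. By (6), $g_{P_t}(z_i)^2/\sigma_i^2\le2w_i\Delta_{x_i}(P_t,P^*)$. These terms sum to at most $2bw_t$ over earlier episodes. They sum to at most $2w_t$ over the current episode, because $t$ is active. Using the pair $(P_t,P^*)$ in Definition 3.1 gives
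$$\frac{D_t^2}{\sigma_t^2}\ge\frac{w_tu_t/324}{(2b+2)w_t+\lambda}\ge\frac{u_t}{324(2b+2+\lambda)}.$$
The right side is at most $1$, so (5) follows. ∎

**Lemma C.2.** On $\mathcal E$, the sum $Y$ of $u_t$ over all $u_k$-active steps is at most $C\mathfrak D$.

*Proof.* Steps with $u_t<\sigma_{\min}^2$ contribute at most $T\sigma_{\min}^2$. Let $\mathcal J$ contain the other active steps, and take $w_t=2^{m_t}$.

Fix $P\in\mathcal C_k$. By (2) and Lemma F.1(a), the sum of $\Delta_{x_i}(P,P^*)$ over the steps of any one stage before episode $k$ is at most $8\beta$. Summing the geometric weights shows that Lemma C.1 applies with $b=16\beta$. Since $\sigma_t^2\ge2^{1-M}\sigma_{\min}^2$, summing (5) over $\mathcal J$ proves the lemma. ∎

### C.2 Control of the Variances

Fix any truncation as above. Let $I_t$ indicate the active steps, and let $G$ count the episodes with an inactive step.

Consider functions $U_{k,h}:\mathcal S\to[0,1]$ that are fixed before the first transition of episode $k$, with $U_{k,H+1}=0$. Put
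$$\rho_t=U_{k,h}(s_h^k)-[P^*U_{k,h+1}](x_t),\qquad v_t=[\mathbb VU_{k,h+1}](x_t),\qquad S(U)=\sum_tI_tv_t.$$

**Lemma C.3.** Each of the following holds with probability at least $1-\delta$.

(a) $\sum_kU_{k,1}(s_1^k)+\frac12S(U)\le3\sum_tI_t(\rho_t)_++2G+18\ell$.

(b) If always $\rho_t\ge0$, then $S(U)\le8\sum_kU_{k,1}(s_1^k)+64\ell$.

*Proof.* We use the fact that squaring a bounded variable increases its variance by at most a constant factor, as in Chen et al. (2021).

Let $\varphi(y)=y+\gamma y^2$ and $\xi_t=[P^*(\varphi\circ U_{k,h+1})](x_t)-\varphi(U_{k,h+1}(s'_t))$. The $\xi_t$ are martingale differences, and
$$\varphi(U_{k,h}(s_h^k))-\varphi(U_{k,h+1}(s_t'))=\Big[\varphi(U_{k,h}(s_h^k))-\varphi\big([P^*U_{k,h+1}](x_t)\big)\Big]-\gamma v_t+\xi_t.$$
Sum this identity over the active steps. The left side telescopes within each episode.

For (a), take $\gamma=1$. The left side sums to at least $\sum_kU_{k,1}(s_1^k)-2G$. On $[0,1]$, $\varphi$ is increasing and $3$-Lipschitz. So the bracket is at most $3(\rho_t)_+$, and $\xi_t$ has conditional variance at most $9v_t$. Lemma F.2 with $\eta=1/18$ gives $\sum_tI_t\xi_t\le S(U)/2+18\ell$.

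For (b), take $\gamma=-1/4$. Now $\varphi$ is nonnegative, increasing and $1$-Lipschitz. The left side sums to at most $\sum_kU_{k,1}(s_1^k)$, and the bracket is nonnegative. Lemma F.2 with $\eta=1/8$ gives $-\sum_tI_t\xi_t\le S(U)/8+8\ell$. ∎

### C.3 Regret Analysis

On $\mathcal E$, backward induction gives (7) below, and Lemma F.1(b) gives (8). With $x=(s,\pi_h(s))$,
$$\bar V^{\pi,c}_{k,h}(s)\ge\mathbb E^\pi\Big[\min\Big\{1,\sum_{h'\ge h}c_{h'}(s_{h'},a_{h'})\Big\}\,\Big|\,s_h=s\Big],\tag{7}$$
$$\bar V^{\pi,c}_{k,h}(s)-c_h(x)-[P^*\bar V^{\pi,c}_{k,h+1}](x)\le2\sqrt{u_k(x)[\mathbb V\bar V^{\pi,c}_{k,h+1}](x)}+u_k(x).\tag{8}$$
In particular, $\bar V^{\pi,r}_{k,h}\ge V_h^\pi$.

**Lemma C.4.** Fix a truncation and let $Y_I=\sum_tI_tu_t$. On $\mathcal E$, outside an event of probability $2\delta$,
$$X:=\sum_k\big(\bar V^{\pi^k,r}_{k,1}-V_1^{\pi^k}\big)(s_1^k)\le6\sqrt{Y_I\mathcal Q_0}+309Y_I+2G+20\ell+\tfrac14\mathrm{Regret}(K).$$

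*Proof.* Write $\bar V=\bar V_k^{\pi^k,r}$, $U^1=(\bar V-V^{\pi^k})_+$ and $U^2=V^*-V^{\pi^k}$. On $\mathcal E$ we have $\bar V=V^*+U^1-U^2$. Minkowski's inequality gives
$$\sqrt{S(\bar V)}\le\sqrt{\mathcal Q_0}+\sqrt{S(U^1)}+\sqrt{S(U^2)}.$$
Apply Lemma C.3(a) to $U^1$, and then use (8) and Cauchy–Schwarz:
$$X+\tfrac12S(U^1)\le6\sqrt{Y_IS(\bar V)}+3Y_I+2G+18\ell.$$
For $U^2$, $\rho_t$ is the suboptimality gap of the chosen action, which is nonnegative. Lemma C.3(b) therefore gives $S(U^2)\le8\,\mathrm{Regret}(K)+64\ell$. To finish, use
$$6\sqrt{Y_IS(U^1)}\le\tfrac12S(U^1)+18Y_I,\qquad6\sqrt{Y_IS(U^2)}\le\tfrac1{32}S(U^2)+288Y_I.\qquad∎$$

*Proof of Theorem 4.1.* By Theorem 4.6, $\mathcal E$ has probability at least $1-\delta$. On $\mathcal E$, the choice of $\pi^k$ and (7) give $\mathrm{Regret}(K)\le X$. Truncate episode $k$ by $u_k$. Then $G\le Y_I=Y\le C\mathfrak D$ by Lemma C.2. Since $\ell\le\mathfrak D$, Lemma C.4 gives the regret bound.

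For the last claim, $\mathcal Q_0$ is the term $i=0$ of the maximum in $\mathcal Q^*$. Also, Lemma C.3(b) with $U=V^*$ and $u\equiv0$ gives $\mathcal Q_0\le8\sum_kV_1^*(s^k_1)+64\ell$. ∎

## D Proof of Theorem 4.4

The idea is to restart estimation inside a confidence set that is already narrow along most trajectories. From there, only a refinement by a factor polynomial in $K$ is needed. Initial samples play a similar role in the tabular analysis of Z. Zhang et al. (2022).

**The algorithm.** Divide the episodes into blocks $\{2^j,\dots,2^{j+1}-1\}$. Let $\underline k$ be the first episode of the block containing $k$. Call a step of episode $k$ *tame* if it is $u_{\underline k}$-active. Change Algorithm 1 in two ways.

1. In each block, run a second predictor $\tilde p_t$ on the tame steps only. It starts from the uniform measure on $\mathcal C_{\underline k}$ and uses the same update, without tempering. For each block, add to the definition of $\mathcal C_k$ the constraint
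$$\sum_{t\text{ tame, in the block, before episode }k}\Delta(P(\cdot|x_t),\tilde p_t)\le\tilde\beta:=16\big((d+1)\log K+\ell+18\big).$$
2. Choose $\pi^k$ to attain
$$\Phi_k=\max_\pi\big\{\bar V^{\pi,r}_{k,1}(s_1)+16\,\bar V^{\pi,u_k}_{k,1}(s_1)\big\}.$$

The sets $\mathcal C_k$ are nested, compact and convex. If one is empty, the learner continues arbitrarily.

**Step 1: the new constraints are valid.** Condition on the start of a block, and suppose that $\theta^*\in\mathcal C_{\underline k}$. The set $\Theta'=\theta^*+(\mathcal C_{\underline k}-\theta^*)/K$ has prior mass at least $K^{-d}$. By convexity, each $\theta\in\Theta'$ satisfies $\Delta_x(P^*,P_\theta)\le u_{\underline k}(x)/K$. These terms sum to at most $3$ over the tame steps of the block.

Let $\mu$ be the normalized weight of the second predictor. By (3), the average over $\theta\in\Theta'$ of
$$\mu(\theta)^{-1}\exp\sum_{t\text{ tame so far}}\Big(\tfrac1{16}\Delta(P^*(\cdot|x_t),\tilde p_t)-6\Delta_{x_t}(P^*,P_\theta)\Big)$$
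is a supermartingale starting at $1$. By Jensen's inequality, the average of $1/\mu$ over $\Theta'$ is at least $K^{-d}$. Ville's inequality then shows that $\theta^*$ violates the block's constraint with probability at most $\delta/K$. A union bound over the blocks and Theorem 4.6 give $\Pr(\mathcal E)\ge1-2\delta$. From now on we work on $\mathcal E$.

**Step 2: the tame widths do not depend on $H$.** Tame steps are $u_k$-active, because $u_k\le u_{\underline k}$. In one block, the tame steps with $u_t\le u_{\underline k}(x_t)/K$ have total width at most $3$. Apply Lemma C.1 to the other tame steps of the block, with $w_t=1$, $b=8\tilde\beta$, $\lambda=d$ and the class $\mathcal C_{\underline k}$.

By (6), Lemma A.1 applies with $a_t^2=8u_{\underline k}(x_t)^2$. On these steps,
$$\sum_ta_t^2/\sigma_t^2\le8K\sum_tu_{\underline k}(x_t)\le24K^2.$$
Summing (5) bounds the tame width of the block by $C\tilde\beta d\Lambda$. There are at most $C\Lambda$ blocks, so
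$$Y':=\sum_{t\text{ tame}}u_t\le Cd^2\Lambda^3.$$

**Step 3: the exploration bonus is cheap.** Apply Lemma C.3(a) to $U=\bar V_k^{\pi^k,u_k}$, truncating by $u_k$. By (8), $\rho_t\le2u_t+2\sqrt{u_tv_t}$. At most $Y$ episodes are truncated, and $6\sqrt{YS(U)}\le S(U)/2+18Y$. Hence, outside an event of probability $\delta$,
$$\sum_k\bar V_{k,1}^{\pi^k,u_k}(s_1)\le26Y+18\ell\le Cd\bar d\log T.$$
The last inequality uses Lemma C.2 and the proof of Corollary 4.3.

**Step 4: few episodes have a step that is not tame.** Let $G'$ count these episodes, and put $R=\sum_k(\Phi_k-V_1^{\pi^k}(s_1))$. The sequence $\Phi_k$ is nonincreasing, because the sets and widths shrink and the initial state is fixed. Also $\Phi_k\ge V_1^*(s_1)$, so $R\ge\mathrm{Regret}(K)$.

Let $q_k$ be the conditional probability that episode $k$ is counted by $G'$. By (7),
$$q_k\le\bar V^{\pi^k,u_{\underline k}}_{\underline k,1}(s_1)\le\tfrac1{16}\big(\Phi_{\underline k}-V_1^{\pi^k}(s_1)\big).$$
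Since $\underline k\ge\lceil k/2\rceil$, monotonicity gives $\sum_k(\Phi_{\underline k}-V_1^*(s_1))\le2\sum_k(\Phi_k-V_1^*(s_1))$. Therefore $\sum_kq_k\le R/8$.

Moreover $\mathbb E\exp(G'-2\sum_kq_k)\le1$, because $1+(e-1)q\le e^{2q}$. So $G'\le R/4+\ell$, outside an event of probability $\delta$.

**Step 5: conclusion.** Apply Lemma C.4 with the tame truncation, and add $16$ times the bound of Step 3. This gives
$$R\le6\sqrt{Y'\mathcal Q_0}+309Y'+\tfrac34R+Cd\bar d\log T.$$
The failure probabilities sum to at most $6\delta$. If $\log T\le K$, then $\bar d\le d+\Lambda$, and the theorem follows from Step 2. If $\log T>K$, the claimed bound exceeds $K$ and is trivial. ∎

## E Proof of Theorem 4.5

In both constructions only the first action of an episode matters, and reward is paid only at step $H$. The first transition is deterministic. By the law of total variance, an episode's expected contribution to $\mathcal Q_0$ is therefore the variance of its return.

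Every transition is either deterministic or a coin flip with probability $\langle\psi(x),\vartheta\rangle$. Here $\vartheta\in\mathbb R^d$ has first coordinate $1$, and $\|\vartheta\|$ and $\|\psi(x)\|$ are bounded by absolute constants. Give the two outcomes of a flip the features $\psi(x)$ and $e_1-\psi(x)$, and give deterministic transitions the feature $e_1$. Rescaling by a constant then yields a linear mixture MDP with $B\le C$.

### E.1 Arbitrary Initial States

We follow the multiscale idea of Li et al. (2019), and use the horizon to amplify the finer scales. Let $n=d-1$. Let $N\ge H/4$ be the largest odd integer at most $H-2$. Set
$$J=\min\big\{\lfloor K_0/d^2\rfloor,\ \lfloor\tfrac1{10}\log(K_0H)\rfloor\big\}\ge1,\qquad k_0=\lfloor K_0/J\rfloor\ge\max\{n^2,K_0/(2J)\}.$$
The assumptions give $Nk_0/n^2\ge\sqrt{K_0H}/(8J)\ge e^{5J}/(8J)\ge16^J$. Hence
$$\alpha_j:=\frac{4^j}{8\sqrt{Nk_0}}\le\frac1{8n}\qquad(j\le J).$$

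**The instance.** Draw $\xi_1,\dots,\xi_J\in\{\pm1\}^n$ independently and uniformly. Put $\theta=\sum_j4^{-j}\xi_j$ and $\omega_j=\sum_{i<j}4^{-i}\xi_i$. The MDP has a start state $(j,\omega)$ for every $j$ and every possible value $\omega$ of $\omega_j$.

From $(j,\omega)$, an action $a\in\{\pm1\}^n$ is recorded in the state. The MDP then flips $N$ coins, each with heads probability
$$\tfrac12+\alpha_j\langle a,\theta-\omega\rangle\in[\tfrac14,\tfrac34].$$
The state counts flips and heads, and freezes after $N$ flips. The final reward is $1$ if heads have the majority, and $0$ otherwise. We take $\vartheta=(1,\theta/\sqrt n)$.

Phase $j$ consists of $k_0$ episodes starting from $(j,\omega_j)$. The remaining $K-Jk_0$ episodes start in an absorbing state with no reward. Thus $\mathbb E\mathcal Q_0\le K_0/4$ for every $\theta$.

**The cost of a wrong sign.** Coordinate $i$ of $\theta-\omega_j$ has sign $\xi_{j,i}$ and magnitude between $\frac234^{-j}$ and $\frac434^{-j}$. So in phase $j$ the bias $b=\alpha_j\langle a,\theta-\omega_j\rangle$ satisfies $|b|\le1/(6\sqrt N)$. Each coordinate with $a_i\ne\xi_{j,i}$ lowers $b$ by at least $1/(6\sqrt{Nk_0})$.

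On this range, the probability $g(b)$ of a majority of heads satisfies
$$g'(b)=N\binom{N-1}{(N-1)/2}2^{1-N}(1-4b^2)^{(N-1)/2}\ge\frac{N}{\sqrt{2N}}\cdot\frac{17}{18}\ge\frac{\sqrt N}2.$$
Each wrong sign therefore costs at least $1/(12\sqrt{k_0})$.

**The number of wrong signs.** Flipping $\xi_{j,i}$ leaves the initial states of phases $j'\le j$ unchanged. It changes the bias in phase $j'$ by $4^{j'-j}/(4\sqrt{Nk_0})$. For $p,q\in[\frac14,\frac34]$, the Bernoulli KL divergence is at most $\frac{16}3(p-q)^2$. By the chain rule, the two laws of the history through phase $j$ have divergence at most $\frac13\sum_{j'\le j}16^{j'-j}<\frac12$.

By Pinsker's inequality, each sign played in phase $j$ is wrong with probability at least $1/4$. Hence, with probability at least $1/7$, at least one eighth of all $nk_0J$ signs are wrong. This also holds for some fixed $\theta$. On that event,
$$\mathrm{Regret}(K)\ge nJ\sqrt{k_0}/96\ge n\sqrt{JK_0/2}\big/96,$$
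which proves (a). ∎

### E.2 Fixed Initial State

**The instance.** Let $n=d-2\ge4$, and let $\theta$ lie in the cube $[-n^{-1/2},n^{-1/2}]^n$. The actions form a finite Euclidean $1/H$-net of the cube. From $s_1$, action $a$ leads to a state $s_a$. At each later step, whatever the action, $s_a$ moves to an absorbing failure state with probability
$$p=p_\theta(a)=\frac{\|a-\theta\|^2+H^{-2}}{10}\le\frac12,$$
and otherwise stays put. We call each such transition a *trial*. The probability $p$ is linear in $\vartheta=(1,\theta,\|\theta\|^2)$.

The reward at step $H$ is $1$ if no failure has occurred. Action $a$ thus has value
$$v_\theta(a)=(1-p)^{H-2}\le\frac2{pH}\le\frac{20}{H\|a-\theta\|^2}.\tag{9}$$
The net point nearest to $\theta$ shows that $V_1^*(s_1)\ge1-1/H$.

**Growth of the Fisher information.** Draw the coordinates of $\theta$ independently with density $\sqrt n\cos^2(\pi\sqrt n\,y/2)$. Let $a_k$ be the first action of episode $k$. Let $\mu_k$ be the posterior density of $\theta$ given the earlier episodes and the learner's random seed. Define
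$$\mathcal I_k=\mathbb E\|\nabla\log\mu_k(\theta)\|^2=4\,\mathbb E\int\|\nabla\sqrt{\mu_k}\|^2.$$
Direct integration gives $\mathcal I_1=\pi^2n^2\le10n^2$.

As in the proof of the van Trees inequality (Gill and Levit, 1995), $\nabla\log\mu_k$ is the prior score plus the scores of the past trials. Given $\theta$, the trial scores are martingale differences with second moment $\|\nabla p\|^2/(p(1-p))$. An episode has at most $1/p$ trials in expectation. Hence
$$\mathcal I_{k+1}-\mathcal I_k\le2\,\mathbb E\frac{\|\nabla p_\theta(a_k)\|^2}{p_\theta(a_k)^2}\le8\,\mathbb E\|a_k-\theta\|^{-2}.$$

The likelihood is smooth and positive on the cube, so $\sqrt{\mu_k}$ is Lipschitz with compact support. Given the history, $a_k$ is fixed and $\theta\sim\mu_k$. Hardy's inequality (Lemma F.3), centered at $a_k$, gives
$$\mathbb E\|a_k-\theta\|^{-2}\le\frac{\mathcal I_k}{(n-2)^2}\le\frac{4\mathcal I_k}{n^2}.\tag{10}$$
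Thus $\mathcal I_{k+1}\le(1+32/n^2)\mathcal I_k$. Since $K\le d^2(\log H)/144\le n^2(\log H)/64$, we have $\mathcal I_k\le10n^2\sqrt H$ for all $k\le K$.

By (9) and (10), $\mathbb Ev_\theta(a_k)\le800/\sqrt H$. So some fixed $\theta$ satisfies $\mathbb E\sum_kv_\theta(a_k)\le800K/\sqrt H$. Together with $V_1^*(s_1)\ge1-1/H$, this gives the regret bound. The return of episode $k$ is Bernoulli, so its variance is at most $v_\theta(a_k)$. This gives the bound on $\mathbb E\mathcal Q_0$. ∎

## F Auxiliary Lemmas

Write $pW=\sum_sp(s)W(s)$. Part (b) below is a form of the mean-to-variance inequality of K. Wang et al. (2024).

**Lemma F.1.** Let $p,p',q$ be distributions and let $\Delta=\Delta(p,q)$.

(a) $\Delta$ is convex in each argument, $\Delta\le\|p-q\|_1\le2$, and $\Delta\le4\Delta(p,p')+4\Delta(p',q)$.

(b) If $|W|\le1$, then $(pW-qW)^2\le\Delta(4qW^2+\Delta)$. In particular, $(pV-qV)^2\le\Delta(4\operatorname{Var}_qV+\Delta)$ for $V:\mathcal S\to[0,1]$.

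(c) Reading $0/0$ as $1$, we have $\sum_sp(s)\dfrac{2q(s)}{p'(s)+q(s)}\le1-\dfrac\Delta{16}+6\Delta(p,p')$.

*Proof.* (a) The first two claims hold term by term. The third follows from $\|\sqrt p-\sqrt q\|_2^2\le\Delta\le2\|\sqrt p-\sqrt q\|_2^2$.

(b) Let $A=pW^2+qW^2$. Cauchy–Schwarz gives $(pW-qW)^2\le\Delta A$. Since $W^4\le W^2$, it also gives $pW^2-qW^2\le\sqrt{\Delta A}$. Hence $A\le2qW^2+(\Delta+A)/2$, that is, $A\le4qW^2+\Delta$. For the second claim, take $W=V-qV$.

(c) The ratio equals $1+W$, where $W=(q-p')/(q+p')$ and $W=0$ where both vanish. Put $a=\Delta(p',q)$ and $b=\Delta(p,p')$. Then $p'W=-a/2$ and $p'W^2\le a$. By (b),
$$pW\le-a/2+2\sqrt{ab}+b\le-a/4+5b.$$
By (a), $a\ge\Delta/4-b$, and the claim follows. ∎

**Lemma F.2 (Freedman's inequality).** If $\xi_t$ are martingale differences with $|\xi_t|\le1/\eta$, then with probability at least $1-\delta$,
$$\sum_t\xi_t\le\eta\sum_t\mathbb E[\xi_t^2\mid\text{past}]+\ell/\eta.$$

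*Proof.* Use $e^y\le1+y+y^2$ for $|y|\le1$, and apply Markov's inequality to the resulting exponential supermartingale. ∎

**Lemma F.3 (Hardy's inequality).** Let $n\ge3$, and let $f:\mathbb R^n\to\mathbb R$ be Lipschitz with compact support. Then
$$\int\frac{f(y)^2}{\|y\|^2}\,dy\le\frac4{(n-2)^2}\int\|\nabla f(y)\|^2\,dy.$$

*Proof.* Expand $\int\big\|\nabla f+\frac{n-2}2f\,y/\|y\|^2\big\|^2dy\ge0$. Integrate the cross term by parts, using $\operatorname{div}(y/\|y\|^2)=(n-2)/\|y\|^2$. ∎
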